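# Perfect sampling of contingency tables with few distinct row sums in polylogarithmic parallel time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a Las Vegas algorithm that generates an $m\times n$ contingency table exactly uniformly, provided that the row sums take at most $d$ distinct values, where $d$ is fixed. Both dimensions may grow, and the column sums are arbitrary. Counting arithmetic operations, the expected parallel time is polylogarithmic in $m+n$, the number of processors is polynomial in $m+n$, and neither bound depends on the table total. The class contains all two-rowed tables, all tables with a fixed number of rows, and all magic squares.

## 1 Introduction

A contingency table is a nonnegative integer matrix with prescribed row sums $\boldsymbol r\in\mathbb Z_+^m$ and column sums $\boldsymbol s\in\mathbb Z_+^n$. We write $N$ for the common total. Random tables are used in conditional tests, and counting them is #P-complete even for two rows [11]. A *perfect sampler* returns a table whose law is exactly uniform.

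Our starting point is the two-rowed sampler of [S, Theorems 3.1 and 3.6], published by Kijima and Matsui [15]. It uses monotone coupling from the past and takes expected time $O(n^3\ln N)$. Table 1.1 lists related results. Sequential polynomial time has recently been attained for all margins [17].

**Table 1.1.** Uniform sampling of contingency tables.

| Authors | Margins | Result |
|---|---|---|
| Dyer and Greenhill [10] | $m=2$ | approximate, polynomial time |
| Kijima and Matsui [15] | $m=2$ | perfect, time $O(n^3\ln N)$ |
| Dyer [9] | $m$ fixed | perfect, polynomial time |
| Arman, Gao and Wormald [3] | all below $(N/5)^{1/4}$ | perfect, time $O(N)$ |
| OpenAI [17] | arbitrary | perfect, polynomial time |
| This paper | $d$ distinct row sums, $d$ fixed | perfect, polylogarithmic parallel time |

The earlier bounds are all sequential, and we improve the parallel time. Our model is a CREW PRAM. One step is an arithmetic operation on integers of $O(\log(mnN))$ bits, or a uniform choice from a range of such integers.

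**Theorem 1.1.** *For every fixed $d$ there are a constant $C$ and an algorithm with the following property. If $\boldsymbol r$ or $\boldsymbol s$ takes at most $d$ distinct values, the algorithm halts with probability 1 and returns an exactly uniform table. It uses $(m+n)^C$ processors and expected time $O(\log^C(m+n))$.*

Integer arithmetic is in NC, and uniform integers are obtained from fair bits by rejection. So in the bit model this is an exact RNC sampler for margins given in binary.

For fixed $m$ one could also parallelize the dynamic program of [9]. The substance of Theorem 1.1 is that both dimensions are unbounded. We know of no earlier RNC sampler, even an approximate one, for $n\times n$ magic squares with arbitrary line sum. General parallel reductions from sampling to counting [1] need a counting oracle and give only polynomial speed-ups. Our exponent $C$ is large and depends on $d$. We claim no saving in total work, and we do not treat unrestricted margins.

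The proof builds on several earlier ideas:

- independent geometric variables as a model of a table [4];
- line-by-line proposals with binomial weights [8];
- rejection against a self-reducible upper bound [13];
- parallel simulation of a sequential process by fixed-point iteration [2, 16].

The new ingredient is an estimate for the number of tables with equal row sums. In the step with $k$ rows remaining, it loses only a factor $1+O(1/k)$, whatever the column sums are. The same estimate makes the proposal stable enough to be simulated in parallel.

Section 2 collects known results. Section 3 treats equal row sums. Section 4 treats $d$ row sums and removes the dependence on $N$. Section 5 concludes.

## 2 Known results on log-concave sequences

We write $|x|=\sum_jx_j$, $\|x\|$ for the Euclidean norm, and $\delta p(x)=p(x+1)-p(x)$. Put
$$v(z)=z(1+z),\qquad f_k(x)=\binom{x+k-1}{k-1}\quad(x\ge0).$$
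We set $f_k(x)=0$ for $x<0$, and let $f_0$ be the indicator of $0$.

Positive constants $C,c$ may change from line to line, while numbered constants are fixed. They are absolute in Sections 2 and 3 and may depend on $d$ in Section 4. The symbol $\asymp$ means equality up to such constants.

### 2.1 Inequalities

Log-concave sequences are understood to have no internal zeros. They are closed under products and convolution.

**Theorem 2.1.** *Let $p$ be a log-concave law on $\mathbb Z$ with mean $\mu$.*

(a) *$\max p\asymp(1+\operatorname{Var}p)^{-1/2}$, and $\|\delta p\|_1=2\max p$.*

(b) *If $\mu$ is an integer, then $p(\mu)\ge c(1+\operatorname{Var}p)^{-1/2}$.*

(c) *Suppose that $p$ is $f_k$ times a log-concave sequence and $\mu=kz$. Then $p$ is dominated in the convex order by the law proportional to $f_k(x)(z/(1+z))^x$. In particular $\operatorname{Var}p\le kv(z)$.*

Part (a) is [5] together with unimodality. For (b), Jensen's inequality bounds $-\ln p(\mu)$ by the entropy, which is at most $\frac12\ln(2\pi e(\operatorname{Var}p+\frac1{12}))$. In (c), the two laws have equal means and their difference has sign pattern $-,+,-$.

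**Theorem 2.2** ([12, 14]). *Condition independent log-concave integer variables $x_1,\dots,x_n$ on their sum. The resulting vector is stochastically increasing in the sum and is negatively associated. In particular:*

- *increasing functions of distinct coordinates have nonpositive covariance;*
- *$\mathrm E\prod_j\varphi_j(x_j)\le\prod_j\mathrm E\varphi_j(x_j)$ if the $\varphi_j\ge0$ are all increasing or all decreasing.*

**Theorem 2.3** ([6, 7]). *Let $p(y_0,\dots,y_d)$ be a product of polynomials of the form $\sum_{|x|=s}\prod_a\varphi_a(x_a)y_a^{x_a}$, with all $\varphi_a$ log-concave. If $|\alpha|=\deg p$, the coefficient of $y^\alpha$ is at least*
$$\prod_a\frac1{e(\alpha_a+1)}\cdot\inf_{y>0}\frac{p(y)}{y^\alpha}.$$

Such a product is denormalized Lorentzian by [6], and the coefficient bound is from [7, Section 5].

### 2.2 Sampling along a tree

Let $M\ge3$ be a size parameter. "In NC" means deterministic time polylogarithmic in $M$ on $M^{O(1)}$ processors. This includes arithmetic on rationals with $M^{O(1)}$ bits.

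A randomized procedure is *fast* if it uses $M^{O(1)}$ processors and, for every $\lambda\ge1$, stops within time $C(\lambda\log M)^C$ with probability at least $1-2^{-\lambda}$. Running $M^{O(1)}$ fast procedures side by side is again fast.

Our uniform reals are only compared with numbers independent of them, $M^{O(1)}$ times in all. Revealing their bits on demand implements these comparisons exactly and fast.

The *tree sampler* (see [18]) draws $x\in\mathbb Z_+^n$ with $|x|=r$ and probability proportional to $\prod_jW_j(x_j)$, where $n,r\le M$. Put the weights at the leaves of a balanced binary tree and convolve them upwards. Then split the total downwards, inverting a distribution function at one uniform real per node.

For rational weights this is fast, and the normalizing constant and the means are computed in NC. The same holds when each $x_j$ is a vector of fixed dimension. We need one stability property.

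**Lemma 2.4.** *Let the $W_j$ be log-concave. Multiply one $W_j$ by a nonnegative nonincreasing function, so that it stays log-concave and the total weight stays positive. If $x,x'$ are the old and new outputs for the same uniform reals, then*
$$\mathrm E\|x-x'\|_1\le2\lceil\log_2n\rceil\,(\mathrm Ex_j-\mathrm Ex'_j).$$

**Proof.** Switch from the old splitting rule to the new one at one node at a time, along the path from the root to $j$. Consider a node $A$ whose child $B$ contains $j$. Write $x_A,x_B$ for their totals.

Convolution with a log-concave sequence preserves the likelihood ratio order. So the switch lowers the total of $B$ by some $\Delta\ge0$, and $x'_A$ is stochastically smaller than $x_A$. Below $A$ the rules are unchanged. By Theorem 2.2 they are monotone in the totals, so the output moves by $2\Delta$ in $\ell_1$.

Let $g(y)=\mathrm E[x_B\mid x_A=y]$, an increasing function. Then
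$$\mathrm E\Delta=\mathrm Eg(x'_A)-\mathrm Ex'_B\le\mathrm Ex_B-\mathrm Ex'_B\le\mathrm Ex_j-\mathrm Ex_j'.$$
The last step holds because negative association gives $\mathrm Ex'_l\ge\mathrm Ex_l$ for $l\ne j$. Summing over the path proves the lemma. □

## 3 Perfect sampling of tables with equal row sums

In this section all $m$ rows have sum $r\ge1$, and $M\ge N+m+n$. Let $T_k(t)$ be the number of tables with $k$ such rows and column sums $t$.

### 3.1 Sampling algorithm

Let $\mathcal D=\{z\in\mathbb R_+^n:|z|=r\}$. For $z\in\mathcal D$, let $G_z$ be a vector of independent geometric variables on $\mathbb Z_+$ with means $z_j$. Define
$$V(z)=\sum_jv(z_j)=r+\|z\|^2,\qquad\sigma(z)=\sqrt{V(z)},$$
$$e^{-I(z)}=\inf_{w\in\mathbb R^n}\mathrm E\big[1\{|G_z|=r\}\,e^{w\cdot(G_z-z)}\big].\tag{3.1}$$
We use (3.1) in the relative interior of $\mathcal D$, and extend $I$ and its gradient $w(z)$ by continuity (Lemma 3.2). The gradient is taken along $\mathcal D$, so it is defined up to a constant vector. Our estimate of $T_k(t)$ is
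$$\Phi_k(t)=e^{-kI(t/k)}\prod_jf_k(t_j).$$

Suppose that $k$ rows remain, with column sums $t$, and let $z=t/k$. On rows $x\in\mathbb Z_+^n$ with $|x|=r$, define the laws
$$\mu_{k,t}(x)\propto\prod_jf_{k-1}(t_j-x_j)e^{w_j(z)x_j},\qquad\nu_{k,t}(x)\propto\mu_{k,t}(x)e^{c_0\|x\|^2/V(z)}.$$
The algorithm replaces $e^{w_j}$ and $e^{c_0/V}$ by rationals with relative error at most $M^{-10}$, computed deterministically from $(k,t)$. This changes each probability by a factor $1+O(M^{-2})$. With the rounded laws, put
$$q_{k,t}=(1-C_1/k)\,\mu_{k,t}+(C_1/k)\,\nu_{k,t}.$$
The constants $c_0$, $C_1$, $k_0\ge2C_1$ and $C_2$ are fixed in this order in Section 3.2. Let $k_*=\min(m,k_0)$.

Call a row $x\le t$ *admissible for $t$* if $2x\cdot t\le\|t\|^2$. For a table $X$, let $t^{(k)}$ be the sum of its first $k$ rows, and let $n_k$ be the number of these rows that are admissible for $t^{(k)}$. Their inner products with $t^{(k)}$ add up to $\|t^{(k)}\|^2$, so $n_k\ge k-1$.

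If row $k$ is admissible for $t^{(k)}$ for every $k>k_*$, put
$$\omega(X)=\prod_{k>k_*}\frac k{n_k}\le m.$$
Otherwise put $\omega(X)=0$. Finally, compute a rational $U(\boldsymbol s)$ between $M^{C_2}\Phi_m(\boldsymbol s)$ and twice that number.

**Algorithm 1.**

- **Step 1.** Set $t:=\boldsymbol s$. For $k=m,\dots,k_*+1$, draw row $k$ from $q_{k,t}$ and subtract it from $t$.
- **Step 2.** Split each $t_j$ into $k_*$ ordered nonnegative parts, uniformly and independently, to fill the remaining rows. Fail if a row sum is wrong.
- **Step 3.** Let $q(X)$ be the probability that Steps 1 and 2 produce the table $X$ just obtained. Continue with probability $\omega(X)/(U(\boldsymbol s)q(X))$, and fail otherwise.
- **Step 4.** Permute the rows uniformly at random and return the table.

**Theorem 3.1.** *Algorithm 1 returns each table with probability exactly $1/U(\boldsymbol s)$. Moreover $T_m(\boldsymbol s)\ge M^{-C}\Phi_m(\boldsymbol s)$, so the algorithm succeeds with probability at least $M^{-C}$.*

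The next subsection proves this theorem. Step 1 is written sequentially, and Section 3.3 carries it out in parallel.

### 3.2 Accuracy of the estimate

We first show that $I$ is smooth at the Euclidean scale $\sigma$. Note that $1+z_j\le2\sigma(z)$. Let $\eta(z)=\ln(z/(1+z))$, the natural parameter of a geometric law with mean $z$.

**Lemma 3.2.** *For $z$ in the relative interior of $\mathcal D$, there is $\zeta\in\mathcal D$ such that $G_\zeta$, conditioned on $|G_\zeta|=r$, has mean $z$. The vector $w_j=\eta(\zeta_j)-\eta(z_j)$ attains (3.1) and is the gradient of $I$. Furthermore:*

(a) *$\zeta_j\asymp z_j$, $\ |w_j|\le C/\sigma(z)$, and $0\le I(z)\le\ln(C\sigma(z))$.*

(b) *$|I''(z)[h,h]|\le C\|h\|^2/V(z)$ whenever $\sum_jh_j=0$.*

(c) *For rational $z\in\mathcal D$, both $I$ and its gradient can be computed in NC to error $M^{-20}$.*

By (b), $I$ and its gradient extend continuously to $\mathcal D$. Passing to limits gives $\zeta$ and $w$ at boundary points too. They satisfy (a), the relation between $w_j$ and $\zeta_j$ holds where $z_j>0$, and $e^{-I(z)}$ is the expectation in (3.1) at this $w$.

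**Proof.** Some law proportional to $e^{u\cdot x}$ on $\{x\in\mathbb Z_+^n:|x|=r\}$ has mean $z$. Adding a suitable constant to $u$ gives $u_j=\eta(\zeta_j)$ with $|\zeta|=r$. We have
$$I(z)=\sum_j\big(\ln(1+z_j)-z_j\eta(z_j)\big)-\inf_u\ln\sum_{|x|=r}e^{u\cdot(x-z)}.\tag{3.2}$$
Legendre duality now gives the claims about $w$.

In parts 1–4 below, $x$ has the conditioned law, $v_j=v(\zeta_j)$, $V=V(\zeta)$ and $\sigma=\sigma(\zeta)$.

*1. Derivatives of a point probability.* Regard $P(\zeta)=\Pr(|G_\zeta|=r)$ as a function on $\mathbb R_+^n$. Put $\Lambda=\ln P$ and $\ell=\nabla\Lambda$. At our point $P\asymp1/\sigma$, by Theorem 2.1.

With $u=\xi-1$ and $\varphi_j=(1-\zeta_ju)^{-1}$,
$$P=\frac1{2\pi i}\oint\xi^{-r}\prod_j\varphi_j\,\frac{d\xi}\xi.$$
Take the contour $\xi=e^{|\theta|/10+i\theta}$, $|\theta|\le\pi$. The poles $1+1/\zeta_j$ lie outside it. On it we have $\operatorname{Re}u\le|\theta|/10-\theta^2/6$ and $\theta^2/3\le|u|^2\le C\theta^2$. Hence
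$$|\varphi_j|^{-2}\ge1-\zeta_j|\theta|/5+v_j\theta^2/3\ge e^{-\zeta_j|\theta|/5}+v_j\theta^2/4.$$

It follows that $|\varphi_j|\le C$. Since $\sqrt{v_j}\le\zeta_j+\frac12$, it also follows that
$$|\xi|^{-\zeta_j}|\varphi_j|\le\exp\big(-c\min(v_j\theta^2,\sqrt{v_j}|\theta|)\big).$$
So the integrand is at most $\exp(-c\min(\sigma^2\theta^2,\sigma|\theta|))$. Inserting a factor bounded by $|u|^p$, with $p\le4$, gives an integral of size at most $C\sigma^{-p}P$.

Differentiation in $\zeta_j$ inserts $u\varphi_j=u+\zeta_ju^2\varphi_j$. Two differentiations along a vector $e$ insert $(\sum_je_ju\varphi_j)^2+\sum_je_j^2u^2\varphi_j^2$. Therefore, for some $\lambda$ independent of $j$,
$$\ell_j=\lambda+O(\zeta_j/V),\qquad|\ell_j|\le C/\sigma,\qquad|\Lambda''[e,e]|\le\frac CV\Big(\|e\|^2+\big(\textstyle\sum_je_j\big)^2\Big).\tag{3.3}$$

The log-partition function of $x$ is $\Lambda+\sum_j\ln(1+\zeta_j)$, and $d\zeta_j/d\eta=v_j$. Writing $vb=(v_jb_j)_j$, we get
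$$z_j=\zeta_j+v_j\ell_j,\qquad\operatorname{Var}(b\cdot x)=\sum_jv_jb_j^2\big(1+(1+2\zeta_j)\ell_j\big)+\Lambda''[vb,vb].\tag{3.4}$$

*2. The covariance.* We claim that
$$\operatorname{Var}(b\cdot x)\asymp\min_{\beta\in\mathbb R}\sum_jv_j(b_j-\beta)^2.\tag{3.5}$$
For the upper bound, shift $b$ so that $\sum_jv_jb_j=0$, and apply (3.3) and (3.4).

By Theorem 2.2, the covariance matrix is the Laplacian of a graph with nonnegative edge weights. Its degrees are $\operatorname{Var}x_j\le Cv_j$. The cut defined by a set $A$ has weight $\operatorname{Var}x_A$, where a set subscript denotes summation. By Cheeger's inequality with vertex weights $v_j$, it suffices to show that $\operatorname{Var}x_A\ge cv_A$ when $v_A\le V/2$.

Theorem 2.1(a), applied to $A$ and to its complement, bounds each point probability of $x_A$ by $C(1+v_A)^{-1/2}$. This settles the case where $v_A$ exceeds a large constant.

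For the other case, put $y_j=\zeta_j/(1+\zeta_j)$. Write the $j$th geometric variable as $\sum_{i\ge1}iZ_{ji}$, with independent Poisson variables $Z_{ji}$ of mean $y_j^i/i$. The law $p$ of $|G_\zeta|$ satisfies
$$rp(r)=\sum_{i\ge1}\Big(\sum_jy_j^i\Big)p(r-i).$$
The coefficients on the right add up to $r$, so unimodality gives $p(r-1)\ge p(r)$. The conditional mean of $\sum_jZ_{j1}$ is therefore $|y|\,p(r-1)/p(r)\ge|y|$.

Given this sum and all $Z_{ji}$ with $i\ge2$, the vector $(Z_{j1})_j$ is multinomial. Hence
$$\operatorname{Var}x_A\ge y_Ay_{A^c}/|y|\ge c\min(1,v_A),$$
which proves (3.5).

*3. Proof of (a).* By (3.4),
$$z_j=\zeta_j\big(1+(1+\zeta_j)\ell_j\big),\qquad1+z_j=(1+\zeta_j)(1+\zeta_j\ell_j).\tag{3.6}$$
Thus $z_j\le C\zeta_j$. For the lower bound, fix a small constant $\varepsilon$.

- If $V-v_j\ge\varepsilon V$, then Theorem 2.1(c) and (3.5) give $v(z_j)\ge\operatorname{Var}x_j\ge c\varepsilon v_j$.
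- Otherwise $\zeta_j\ge c\sigma$, and $|z_j-\zeta_j|=|\sum_{l\ne j}v_l\ell_l|\le C\varepsilon\sigma\le\zeta_j/2$.

So $z_j\asymp\zeta_j$. Both factors involving $\ell_j$ in (3.6) are then $\asymp1$. They differ by $\ell_j$ and their ratio is $e^{-w_j}$, so $|w_j|\le C/\sigma$. Finally,
$$1\ge e^{-I(z)}=P(\zeta)\,\mathrm Ee^{w\cdot(G_z-z)}\ge P(\zeta).$$

*4. Proof of (b).* Work on the space of vectors with sum zero. By (3.2), $I''=A-B$, where $A$ is the inverse covariance operator and $B[h,h]=\sum_jh_j^2/v(z_j)$.

Put $E=B-BA^{-1}B$, $\ \kappa_j=v_j/v(z_j)$ and $e_j=\kappa_jh_j$. By (3.6), $v(z_j)=v_j(1+(1+2\zeta_j)\ell_j+v_j\ell_j^2)$. So (3.4) with $b_j=h_j/v(z_j)$ gives
$$E[h,h]=\sum_je_j^2\ell_j^2-\Lambda''[e,e].$$

We have $\kappa_j\asymp1$ and $1/\kappa_j=1+\lambda+O(\zeta_j/\sigma)$. If $\zeta_l$ is the smallest coordinate, then $|\kappa_j-\kappa_l|\le C\zeta_j/\sigma$. Hence
$$\Big|\sum_je_j\Big|=\Big|\sum_j(\kappa_j-\kappa_l)h_j\Big|\le C\|h\|,$$
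and (3.3) gives $\|E\|\le C/V$.

Now $A-B=E+EB^{-1}AB^{-1}E$. By (3.5), $B^{-1}AB^{-1}\preceq CB^{-1}\preceq CV$. This proves (b).

*5. Proof of (c).* By (a) and (b), we may move $z$ slightly so that all $z_j\ge M^{-C}$. We minimize
$$\ln\mathrm E\big[1\{|G_z|=r\}e^{u\cdot(G_z-z)}\big]+\Big(\sum_jv(z_j)u_j\Big)^2\Big/V(z)$$
over a cube $\|u\|_\infty\le C/\sigma(z)$. The cube contains the minimizer, which is $w$ minus its weighted mean.

For $u$ in the cube, the tilted law is that of a conditioned $G_{\zeta'}$ with $\zeta'\in\mathcal D$. Here $\eta(\zeta'_j)=\eta(z_j)+u_j+\beta$ for some $|\beta|\le\|u\|_\infty$. From $1+1/\zeta'_j=e^{-u_j-\beta}(1+1/z_j)$ we get $\zeta'_j\ge cz_j$ and $z_j-\zeta'_j\le Cv(z_j)/\sigma(z)$.

Since $|\zeta'|=|z|$, this gives $\|\zeta'-z\|_1\le C\sigma(z)$, and hence $\sigma(\zeta')\le C\sigma(z)$. Exchanging the roles of $z$ and $\zeta'$ now gives $z_j\ge c\zeta'_j$.

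By (3.5), the Hessian of the objective is $\asymp\operatorname{diag}(v(z_j))$ throughout the cube. Projected gradient descent in this diagonal metric contracts by a constant factor per step. So $O(\log M)$ steps at precision $M^{-C}$ suffice, and each step is in NC by Section 2.2. □

Next we study a single row.

**Lemma 3.3.** *Let $k$ exceed a large constant, let $t\in\mathbb Z_+^n$ satisfy $|t|=kr$, and put $z=t/k$ and $w=w(z)$. Expectations below refer to the unrounded law $\mu_{k,t}$.*

(a) $\displaystyle Z:=\sum_{|x|=r}e^{w\cdot(x-z)}\prod_j\frac{f_{k-1}(t_j-x_j)}{f_k(t_j)}=e^{-I(z)}\big(1+O(1/k)\big).$

(b) $\displaystyle\mathrm E\Big[x_j^p\,\frac{t_j+k}{t_j-x_j+k-2}\Big]\le Cz_j(1+z_j)^{p-1}$ *for $p=1,2$.*

(c) *$\mathrm E\,e^{c_0\|x\|^2/V(z)}\le C$ for a constant $c_0>0$.*

**Proof.** Delete the columns with $t_j=0$. Write $v_j=v(z_j)$, $V=V(z)$ and $\sigma=\sigma(z)$.

*1. One column.* We omit the index $j$. Let $Y$ have the law $f_{k-1}(t-x)/f_k(t)$, let $G$ be geometric with the same mean $z$, and put $\rho(x)=\Pr(Y=x)/\Pr(G=x)$. Then $1-1/k\le\rho(0)\le1$, and for $0\le x\le t$,
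$$\frac{\rho(x+1)}{\rho(x)}=\frac{(t-x)(t+k)}{t(t-x+k-2)}.$$
This ratio is always at most $1+2/(t+k-2)$. It is at most $1$ for $x\ge2z$, and at least $1-2x/(kz^2)$ for $x\le t/2$. Hence, for all $x\ge0$,
$$1-\frac1k-\frac{x(x-1)}{kz^2}\le\rho(x)\le1+\frac Ck.\tag{3.7}$$
The left side is negative when $x>t/2+1$. The same upper estimate, with $k-3$ in place of $k-2$, gives
$$\rho(x)\frac{t+k}{t-x+k-2}\le C\qquad(0\le x\le t).\tag{3.8}$$

Let $\gamma$ be the geometric law with mean $\zeta$, taken from Lemma 3.2, and put $\alpha=\rho\gamma$. We claim that, for bounded $\psi$,
$$\Big|\sum_x(\alpha-\gamma)(x)\psi(x)\Big|\le\frac{Cv}k\Big(\|\delta^2\psi\|_\infty+\frac{\|\delta\psi\|_\infty}\sigma+\frac{\|\psi\|_\infty}V\Big).\tag{3.9}$$

Let $H(x)=\mathrm E(G-x-1)_+-\mathrm E(Y-x-1)_+$, which is nonnegative by Theorem 2.1(c). Since the means agree,
$$\mathrm E\varphi(G)-\mathrm E\varphi(Y)=\sum_{x\ge0}H(x)\,\delta^2\varphi(x).$$
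Take $\varphi(x)=e^{wx}\psi(x)$. As $|w|\le C/\sigma$ and $1+\zeta\asymp1+z$, the claim follows once we show that $\sum_xH(x)e^{wx}\le Cv/k$.

We have $\mathrm E\binom Gp=z^p$ and $\mathrm E\binom Yp=\prod_{i<p}(t-i)_+/(k+i)$. Their difference is at most $\binom p2z^{p-2}v/k$. With $u=(e^w-1)_+$,
$$\sum_xH(x)(1+u)^x\le\frac vk\sum_{p\ge2}\binom p2(zu)^{p-2}=\frac v{k(1-zu)^3}.$$
Since $1-z(e^w-1)=(1+z)/(1+\zeta)\ge c$, this proves (3.9).

We record four consequences.

- By (3.9), $\alpha_j$ has mass $1+O(v_j/(kV))$. So any product of these masses is $\asymp1$.
- Together with (3.7), this gives $\|\alpha_j-\gamma_j\|_1\le C/k$.
- The sequence $\alpha_j$ is log-concave and is at least $\gamma_j/2$ on $[0,1+z_j]$. After normalization its variance is therefore at least $cv_j$.
- If $v_j\ge V/2$, then $z_j\ge c\sigma$, and (3.7) gives $\|\alpha_j-\gamma_j\|_\infty\le C/(k\sigma)$.

*2. Proof of (a).* We have $Ze^{I(z)}=(\alpha_1*\dots*\alpha_n)(r)/(\gamma_1*\dots*\gamma_n)(r)$, and the denominator is $\asymp1/\sigma$.

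As in Lindeberg's method, replace the $\gamma_j$ by the $\alpha_j$ one at a time. The $j$th error is $\sum_x(\alpha_j-\gamma_j)(x)\psi(x)$, where $\psi(x)$ is the convolution of the other factors evaluated at $r-x$. Order the columns so that $v_1\ge v_2\ge\cdots$.

For $j\le3$ the error is at most $C/(k\sigma)$. If $v_j\ge V/2$, this follows from $\|\psi\|_1\le C$. Otherwise it follows from $\|\psi\|_\infty\le C/\sigma$.

For $j\ge4$, let $V_*=\sum_{l\ge4}v_l$, and deal the other columns cyclically into three piles in their sorted order. The $v_l$ add up to at least $V/4$ in the first pile, and to at least $V_*/3$ in each of the others. Use the maximum bound of Theorem 2.1(a) on the first pile and its difference bound on the other two. This gives
$$\|\delta^p\psi\|_\infty\le C\sigma^{-1}V_*^{-p/2}\qquad(p=0,1,2).$$
By (3.9), the error is at most $Cv_j/(k\sigma V_*)$. The errors add up to $O(1/(k\sigma))$, which proves (a).

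*3. Proof of (b).* By (a), the law of $x_j$ is at most $C\sigma\alpha_j\psi$, with $\psi$ formed from the other $\alpha_l$. By (3.8), the expectation is at most $C\sigma\sum_xx^p\gamma_j(x)\psi(x)$.

If $v_j<V/2$, use $\|\psi\|_\infty\le C/\sigma$. Otherwise use $\|\psi\|_1\le C$, $\ \sigma\le Cz_j$ and $x^p\gamma_j(x)\le Cz_j^{p-1}$.

*4. Proof of (c).* By (b), $\sum_j\mathrm Ex_j^2\le CV$. Put $y_j=\min(x_j,\sigma)$ and $S=r-|y|=\sum_j(x_j-\sigma)_+$. Then $\|x\|^2\le2\|y\|^2+2S^2$ and $\mathrm ES\le C\sigma$. Theorem 2.2 gives, for $\lambda>0$,
$$\mathrm Ee^{\|y\|^2/V}\le\prod_j\big(1+2\mathrm Ex_j^2/V\big)\le C,\qquad\mathrm Ee^{\lambda(S-\mathrm ES)}\le\prod_je^{\lambda^2\mathrm Ey_j^2/2}\le e^{C\lambda^2V}.$$
Thus $S/\sigma$ has a Gaussian upper tail, and the Cauchy–Schwarz inequality finishes the proof. □

**Proof of Theorem 3.1.** Let $x$ be admissible for $t$, and put $z'=(t-x)/(k-1)=z-(x-z)/(k-1)$. Then $z'\cdot z\ge\|z\|^2/2$. So $V\ge V(z)/4$ on the segment from $z$ to $z'$. Taylor's formula and Lemma 3.2(b) give
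$$\frac{\Phi_{k-1}(t-x)}{\Phi_k(t)}=Ze^{I(z)}\mu_{k,t}(x)e^{-R},\qquad|R|\le\frac Ck\Big(1+\frac{\|x\|^2}{V(z)}\Big).\tag{3.10}$$

For large $k$ and all $y\ge0$, convexity gives $e^{Cy/k}\le1+\frac C{c_0k}e^{c_0y}$. By Lemma 3.3(a) and (c), we can therefore choose $C_1$, and then $k_0$, so that
$$\Phi_{k-1}(t-x)\le(1+C/k)\,\Phi_k(t)\,q_{k,t}(x)\qquad(k>k_0).$$

Step 2 gives each completion the probability $1/\prod_jf_{k_*}(t_j)$. By Lemma 3.2(a), this is at least $M^{-C}/\Phi_{k_*}(t)$. Multiplying these bounds, we obtain $q(X)\ge M^{-C}/\Phi_m(\boldsymbol s)$ whenever $\omega(X)>0$. So the number in Step 3 is a probability once $C_2$ is large.

Fix a table $X$. Order its rows by filling the positions $m,m-1,\dots,k_*+1$ in turn, each with a uniformly chosen admissible remaining row. Order the rest uniformly. An ordering $\pi$ then has probability $\omega(\pi X)/m!$, so these numbers add up to $1$. Hence Algorithm 1 returns $X$ with probability
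$$\sum_\pi\frac{\omega(\pi X)}{m!\,U(\boldsymbol s)}=\frac1{U(\boldsymbol s)}.$$

It remains to bound $T_m$ from below. By Lemma 3.3(b) and Markov's inequality, a row drawn from $\mu_{k,t}$ is inadmissible with probability at most $C/k$. Summing (3.10) and using $e^{-R}\ge1-|R|$, we get
$$\sum_{x\text{ admissible}}\Phi_{k-1}(t-x)\ge(1-C/k)\,\Phi_k(t).$$

For given column sums, equal row sums maximize the number of tables. Indeed, if all rows but two are fixed, the count is a symmetric log-concave function of the sum of one of the two. Therefore
$$T_{k_*}(t)\ge(M+1)^{-k_0}\prod_jf_{k_*}(t_j)\ge M^{-C}\Phi_{k_*}(t).$$
Induction on $k$, with $k_0$ large, gives $T_m(\boldsymbol s)\ge M^{-C}\Phi_m(\boldsymbol s)$. □

### 3.3 Running time of the algorithm

**Theorem 3.4.** *Algorithm 1 has a fast implementation.*

For $k>k_0$, let $F_k(t)$ be the output of the tree sampler for the rounded law $\mu_{k,t}$. We use one set of uniform reals for each $k$, shared by all $t$.

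**Lemma 3.5.** *If $t,t'\in\mathbb Z_+^n$ and $|t|=|t'|=kr$, then*
$$\mathrm E\|F_k(t)-F_k(t')\|_1\le\frac{C\log M}k\,\|t-t'\|_1.$$

**Proof.** It suffices to treat $t'=t-e_j+e_l$, where $e_j,e_l$ are unit vectors.

First lower $t_j$ by one and keep the tilt $w$. Up to a constant, this multiplies the $j$th weight by $1-\chi(x_j)$, where
$$\chi(x)=\frac{(k-2)x}{t_j(t_j-x+k-2)}.$$
Lemma 3.3(b) gives $\mathrm E\chi\le C/k\le1/2$ and $\mathrm E[x_j\chi]\le C/k$. So the mean of $x_j$ drops by at most $C/k$. By Lemma 2.4, the output moves by at most $C\log M/k$ in expectation. The mean of every $x_i$ is still at most $Cz_i$.

Lower $t'_l$ by one in the same way. The two systems now differ only in their tilts. By Lemma 3.2(b), after removing a constant vector, the difference $u$ of the tilts satisfies $\|u\|\le C/(kV)$. This bound includes the rounding errors.

Consider any additional tilt $u'$ with $|u'_i|\le|u_i|$ for all $i$. Negative correlation gives $\sum_{i'}|\operatorname{Cov}(x_i,x_{i'})|=2\operatorname{Var}x_i$. So along the segment from $0$ to $u'$, the mean of $x_i$ changes at rate at most
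$$2\|u\|_\infty\operatorname{Var}x_i\le\frac C{kV}\,v(\mathrm Ex_i).$$
For large $k$ the means therefore stay below $Cz_i$, and the variances below $Cv(z_i)$.

Now apply $u$ one coordinate at a time and use Lemma 2.4 each time. The output moves by at most
$$C\log M\sum_i|u_i|\,v(z_i)\le C\log M/k$$
in expectation. □

**Proof of Theorem 3.4.** Steps 2 and 3 are fast by Section 2.2 and Lemma 3.2(c). Step 4 is done by sorting uniform reals.

For Step 1, first toss all the coins that choose between $\mu$ and $\nu$. With probability at least $1-2^{-\lambda}$, only $O(\lambda+\log M)$ rows use $\nu$. We draw these rows one at a time by the tree sampler. It remains to simulate a run of consecutive $\mu$-steps from a known vector $t$.

For an integer vector $y$ with $|y|=kr$, define $\Pi_k(y)$ by taking positive parts and then truncating the prefix sums at $kr$. This map is $2$-Lipschitz in $\ell_1$. It fixes nonnegative vectors, and its values are nonnegative with total $kr$.

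Start from arbitrary rows $x_k^0$ of sum $r$. For all $k$ in the run simultaneously, iterate
$$x_k^{i+1}=F_k\Big(\Pi_k\Big(t-\sum_{l>k}x_l^i\Big)\Big),$$
where $l$ ranges over the run. Stop when nothing changes. By induction from the first row of the run, the only fixed point is the sequence $(x_k)$ produced by the sequential procedure. It is reached within $m$ iterations.

The argument of $F_k$ is independent of the uniform reals of row $k$. So by Lemma 3.5, the errors $\varepsilon_k^i=\mathrm E\|x_k^i-x_k\|_1$ satisfy
$$\varepsilon_k^{i+1}\le\frac{C\log M}k\sum_{l>k}\varepsilon_l^i.$$
It follows that $\sum_k\varepsilon_k^i\le2M(C\log^2M)^i/i!$. Distances between rows are integers. Hence the fixed point is reached within $O(\lambda+\log^2M)$ iterations with probability at least $1-2^{-\lambda}$. □

## 4 Perfect sampling of tables with few distinct row sums

### 4.1 Sampling algorithm

We first treat a slightly more general problem, which we need later to remove the dependence on $N$.

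For $a=1,\dots,d$ there are $m_a$ rows of *type* $a$, each with sum $r_a\ge1$. There are also $m_0\ge0$ *free* rows, whose sums are not prescribed. Each column either has a prescribed sum $s_j$ or is free. Cells lying in both a free row and a free column are omitted. We assume that a table exists, and that $M$ is at least the number of lines plus the total of the prescribed sums.

A *profile* $t=(t^1,\dots,t^d)$ lists the column sums of each type, so $|t^a|=m_ar_a$. For a column with prescribed sum, put $t_j^0=s_j-\sum_at^a_j$ and require $f_{m_0}(t_j^0)>0$. Let $I_a$ and $U_a$ be the quantities of Section 3 for type $a$. Define
$$F_0(t)=\prod_{j\text{ prescribed}}f_{m_0}(t^0_j),\qquad F(t)=F_0(t)\prod_{a\ge1}\prod_jf_{m_a}(t^a_j),$$
$$h_a=m_aI_a(t^a/m_a),\qquad W(t)=F(t)\,e^{-\sum_ah_a}.$$

Lemma 4.2 below constructs a function $\overline W\ge W$ that is a sum of $M^{O(1)}$ terms, each a product over the columns. We can draw from it by choosing a term and then using the tree sampler.

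**Algorithm 2.**

- **Step 1.** Draw a profile $t$ with probability proportional to $\overline W(t)$.
- **Step 2.** Continue with probability $F_0(t)\prod_aU_a(t^a)\big/\big((2M^{C_2})^d\,\overline W(t)\big)$, and fail otherwise.
- **Step 3.** Run Algorithm 1 once for each type, with column sums $t^a$. Fail if any run fails.
- **Step 4.** Split each $t_j^0$ uniformly among the free rows, and return the table.

**Theorem 4.1.** *For fixed $d$, Algorithm 2 is fast, returns all tables with the same probability, and succeeds with probability at least $M^{-C}$.*

To obtain a perfect sampler, run $M^C$ copies to completion and take the successful copy of least index. Repeat if there is none. This procedure is fast.

### 4.2 An envelope for the profile weights

**Lemma 4.2.** *One can compute in NC a function $\overline W$ of the form just described, with rational weights, such that $W\le\overline W$ and $\sum_t\overline W(t)\le M^C\sum_tW(t)$.*

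**Proof.** We use large constants $k_1$ and $K$. The constants in parts 2 and 3 below do not depend on them. Add columns of sum zero so that there are more than $K$ columns.

*1. Classes of profiles.* For each type $a$, choose $K$ columns and fix the values of $t^a$ in them. Require every other coordinate of $t^a$ to be at most $\theta_a$, the least of the fixed values. The $M^{O(dK)}$ classes obtained in this way cover all profiles. It therefore suffices to construct the envelope on one nonempty class.

If $\theta_a=0$, then $h_a$ is constant on the class. If $m_a<k_1$, then $0\le h_a\le Ck_1\log M$. In both cases we replace $e^{-h_a}$ by a constant upper bound, losing a polynomial factor. Call the remaining types *active*. For these put
$$b_a^2=m_av(\theta_a/m_a)\ge1,\qquad\tau^a=\frac{t^a}{b_a},$$
$$A_a(\tau)=\frac{m_aV(t^a/m_a)}{b_a^2}=\frac{m_ar_a}{b_a^2}+\frac{\|\tau^a\|^2}{m_a}.$$

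On the convex hull of the class, the $K$ fixed coordinates give $A_a\ge K$. By Lemma 3.2(b), the Hessian of $h_a$ in the variable $\tau^a$ has norm at most $C/A_a\le C/K$.

Let $\tau$ collect the active $\tau^a$, and let $h$ be the sum of the active $h_a$.

*2. Concentration.* Let $\pi_u$ be the law on the class proportional to $F(t)e^{-u\cdot\tau}$, and let $g(u)$ be the mean of $\tau$ under it. We show that
$$\|g(u)-g(u')\|\le C\|u-u'\|+C\sqrt{\log M},\tag{4.1}$$
$$\mathrm E_{\pi_u}\exp\big(c\|\tau^a-g^a(u)\|^2\big)\le M^C\exp\big(CA_a(g(u))\big).\tag{4.2}$$

Drop the $d$ constraints $|t^a|=m_ar_a$, keep the bounds defining the class, and multiply the weights by $\exp(\sum_a\beta_a|t^a|)$. This gives a law $\pi^\circ$ with independent columns.

Its generating polynomial for the type totals has the form in Theorem 2.3. Here a free column contributes one factor $\sum_x\varphi_a(x)y_a^xy_0^{M-x}$ for each $a$. Choose $\beta$ far along a minimizing sequence for the infimum in that theorem, with logarithmic gradient tending to zero. Then the dropped constraints have probability at least $M^{-C}$, and $\mathrm E^\circ|t^a|\le2m_ar_a$. In particular $\pi_u\le M^C\pi^\circ$.

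Under $\pi^\circ$, an unfixed active coordinate $t_j^a$ has a law $p$ equal to $f_{m_a}$ times a log-concave sequence on $[0,\theta_a]$. The second difference of $\ln f_{m_a}$ centered at $x$ is
$$\ln\Big(1-\frac{m_a-1}{(x+1)(x+m_a-1)}\Big)\le-\frac1{2b_a^2}\qquad(1\le x<\theta_a).$$
So $p$ decays from its mode at a Gaussian rate, and $\max p\ge c/b_a$. By Theorem 2.1(a), $\operatorname{Var}p\le Cb_a^2$. The same holds for every exponential tilt of $p$. Consequently $\xi=\tau_j^a-\mathrm E^\circ\tau_j^a$ satisfies $\mathrm E^\circ e^{\lambda\xi}\le e^{C\lambda^2}$ for all $\lambda$.

Let $\varepsilon=\mathrm E^\circ\xi^2$, let $x_0$ be a median of $p$, and put $b=\lceil b_a\rceil$. The tail function of $p$ is log-concave, so Chebyshev's inequality gives
$$\Pr(t_j^a\ge x_0+2b)\le2\Pr(t_j^a\ge x_0+b)^2\le8\varepsilon^2.$$
The lower tail is bounded in the same way. Thus $\Pr(|\xi|>C)\le16\varepsilon^2$. Applying Cauchy–Schwarz on this event, we obtain $\mathrm E^\circ e^{c\xi^2}\le1+C\varepsilon$.

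Let $g^\circ=\mathrm E^\circ\tau$. By Theorem 2.1(c), the values $\varepsilon$ for type $a$ add up to at most $2m_ar_a/b_a^2+\|g^{\circ a}\|^2/m_a$. Independence of the columns and $\pi_u\le M^C\pi^\circ$ give
$$\mathrm E_{\pi_u}e^{c\|\tau^a-g^{\circ a}\|^2}\le M^C\exp\Big(\frac{Cm_ar_a}{b_a^2}+\frac{C\|g^{\circ a}\|^2}{m_a}\Big).\tag{4.3}$$

Using Hölder's inequality within each column, we also get $\mathrm E_{\pi_u}e^{\lambda\cdot(\tau-g^\circ)}\le M^Ce^{C\|\lambda\|^2}$ for every vector $\lambda$. The variational inequality for relative entropy then gives
$$\|g(u')-g^\circ\|^2\le C\big(\mathrm{KL}(\pi_{u'}\|\pi_u)+\log M\big).$$

Taking $u'=u$ shows that $\|g(u)-g^\circ\|^2\le C\log M$. Together with (4.3), this yields (4.2). The two relative entropies between $\pi_u$ and $\pi_{u'}$ add up to $(u-u')\cdot(g(u')-g(u))$, which yields (4.1).

*3. A point of expansion.* Start from $\tau=g(0)$ and repeat $\tau:=g(u)$. Here $u$ is the gradient of $h$ at $\tau$, computed by Lemma 3.2(c) and rounded so that the weights are rational. Each repetition is in NC.

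By (4.1), each step has length at most $C/K$ times the previous one, plus $C\sqrt{\log M}$. For large $K$, after $O(\log M)$ steps we have a point $\bar\tau$ in the convex hull of the class whose rounded gradient $u$ satisfies $\|g(u)-\bar\tau\|\le C\sqrt{\log M}$.

Put $D_a=\|\tau^a-\bar\tau^a\|^2$ and $\bar A_a=A_a(\bar\tau)$. By (4.2), there are constants $c_3>0$ and $C_3\ge1$ with
$$\mathrm E_{\pi_u}\exp\big(c_3(D_a-C_3\bar A_a)\big)\le M^C.\tag{4.4}$$

*4. The envelope.* Take $k_1=8C_3$, and let $R_a$ be the first-order Taylor remainder of $h_a$ at $\bar\tau$. The function $\sqrt{A_a}$ is $m_a^{-1/2}$-Lipschitz. There are two cases.

- If $D_a\le2C_3\bar A_a$, then $A_a\ge\bar A_a/4$ on the segment from $\bar\tau$ to $\tau$. Hence $|R_a|\le C$.
- Otherwise $|R_a|\le CD_a/K\le(2C/K)(D_a-C_3\bar A_a)$.

For large $K$ we conclude that
$$e^{\sum_a|R_a|}\le CB,\qquad B=\prod_{a\text{ active}}\Big(1+e^{(c_3/d)(D_a-C_3\bar A_a)}\Big).$$
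By (4.4) and Hölder's inequality, $\mathrm E_{\pi_u}B\le M^C$.

Let $W_0=F\exp(-h(\bar\tau)-u\cdot(\tau-\bar\tau))$. Rounding $u$ changes the exponent by $O(1)$, so
$$cW_0/B\le Fe^{-h}\le CW_0B.$$
The right side has mass at most $M^C\sum W_0$. By Jensen's inequality, the left side has mass at least $M^{-C}\sum W_0$.

Expanding $B$ writes $CW_0B$ as at most $2^d$ products over the columns. Rounding their factors up to rationals, with relative error $1/M$, gives the envelope. □

**Proof of Theorem 4.1.** Since $W\le\overline W$, the number in Step 2 is a probability. By Theorem 3.1, every table is returned with probability $1/\big((2M^{C_2})^d\sum\overline W\big)$.

The lower bound in Theorem 3.1 shows that there are at least $M^{-C}\sum W$ tables. Lemma 4.2 then gives the success probability. The algorithm is fast by Section 2.2 and Theorem 3.4. □

### 4.3 Running time for large margins

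It remains to reduce the original problem to instances whose size $M$ is polynomial in $L=m+n$. Scaling and rounding of tables go back to [9, 11]. The switching estimate at the end follows the small-entry lemma of [17].

**Proof of Theorem 1.1.** Transpose if necessary, and delete lines with sum zero. We may assume that $m,n\ge2$. From now on $r_i$ is the sum of row $i$, and $r_1$ and $s_1$ are the largest row and column sums. Put $\Gamma=128L^7$.

*1. Levels.* Call the connected components of
$$[1,\Gamma^2]\ \cup\ \bigcup_i\,[r_i/\Gamma^2,\ r_i\Gamma^2]\ \cup\ \{s_1,\dots,s_n\}$$
within $[1,\infty)$ the *levels*. The endpoints of a level have ratio at most $\Gamma^{4d+2}$.

A line belongs to the level containing its sum. A cell belongs to the lower of the levels of its two lines. Row 1 and column 1 belong to the top level.

The *base level* is the one containing $1$, and its *unit* is $\lambda=1$. If it is the top level, Theorem 4.1 applies directly, so assume that it is not. Any other level, with left endpoint $\beta$, has unit $\lambda=\lfloor\beta/\Gamma\rfloor$.

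Consider a line of sum $b$ in such a level. Let $\mathrm{low}$ be the total of its entries in cells of lower levels. Lower rows have sums below $\beta/\Gamma^2$. Lower columns have sums below $\beta$, and $\beta\le b/\Gamma^2$ if our line is a row. Hence
$$\mathrm{low}\le Lb/\Gamma^2\ \text{ for every line},\qquad\mathrm{low}\le\lambda\ \text{ for a column}.\tag{4.5}$$

*2. The sampler.* Each level defines a coarse instance on its own cells. Lines of higher levels are free, and a line of the level with sum $b$ receives the sum $\lfloor b/\lambda\rfloor$.

There are two exceptions in the top level. Row 1 receives $\lfloor r_1/\lambda\rfloor+2L^2$. Column 1 receives the sum that balances the totals. The lower rows have total at most $\lambda$, so this sum is at least $s_1/\lambda-1$.

Each coarse instance has at most $d+1$ types and size $L^{O(d)}$. Draw independent uniform coarse tables by Theorem 4.1, and call their union $\hat X$. For $i,j\ge2$, set
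$$X[i,j]=\lambda\hat X[i,j]+\text{a uniform element of }\{0,\dots,\lambda-1\},$$
where $\lambda$ is the unit of the cell's level. Complete row 1 and column 1 from the margins. Return $X$ if it is nonnegative, and start again otherwise.

*3. Uniformity.* Assign the cell $(i,1)$ to row $i$, and for $j\ge2$ assign the cell $(1,j)$ to column $j$. For an assigned cell $e\ne(1,1)$, comparing the fine and coarse sums of its line gives
$$|\lambda\hat X[e]-X[e]-\mathrm{low}|\le L\lambda.\tag{4.6}$$
Sum this over the top-level columns $j\ge2$, and use (4.5). For row 1 we obtain
$$0\le\lambda\hat X[1,1]-X[1,1]-\mathrm{low}\le3L^2\lambda.\tag{4.7}$$

Let $X$ be any table. It determines $\hat X[i,j]=\lfloor X[i,j]/\lambda\rfloor$ and the remainders for $i,j\ge2$. The coarse sums then determine the assigned cells of $\hat X$.

These entries are nonnegative. For $e\ne(1,1)$ this is superadditivity of the floor function, and for $(1,1)$ it is (4.7). So the coarse instances are feasible, and every table arises from exactly one of the equally likely random choices.

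*4. Success probability.* In the base level, fine and coarse entries agree. Now go up through the levels, assuming that all lower entries are nonnegative. Then (4.5)–(4.7) apply.

Let $e$ be assigned to a line of sum $b$. Since $b/\lambda\ge\Gamma$, we have $X[e]\ge0$ as soon as
$$\hat X[e]\ge H:=\frac{4L^2b}{\lambda\Gamma}.$$

Each of the two lines through $e$ is free or has coarse sum at least $B:=b/(2L\lambda)\ge2H$. Suppose that $\hat X[e]<H$. Then each prescribed line through $e$ has another entry of size at least $B/(2L)$. Choose such a cell on each prescribed line. On a free line choose the omitted cell $(1,1)$.

The chosen cells span a rectangle with $e$. For any integer $1\le y\le B/(2L)$, subtract $y$ from the chosen cells and add $y$ to $e$ and to the opposite corner, ignoring omitted cells. The result is again a coarse table.

The original coarse table and $y$ can be recovered from the result, the rectangle and the old value of $\hat X[e]$. Double counting gives
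$$\Pr(\hat X[e]<H)\le\frac{L^2\cdot2H}{B/(4L)}=\frac{64L^6}\Gamma=\frac1{2L}.$$
There are fewer than $L$ assigned cells, so an attempt succeeds with probability at least $1/2$.

Sorting, rounding and completing the margins take time polylogarithmic in $L$. The coarse tables are drawn side by side, by fast procedures with $M=L^{O(d)}$. This proves the theorem. □

## 5 Concluding remarks

For fixed $d$, tables with at most $d$ distinct row sums can be sampled perfectly in polylogarithmic expected parallel time, with arithmetic bounds independent of $N$.

Equal row sums were used to describe the next row by the single vector $t/k$, and to choose the order of the rows. The bound on $d$ was used to enumerate classes of profiles, to convolve $d$-dimensional weights, and to bound the width of a level.

Whether tables with unrestricted margins admit an RNC sampler remains open, as does reducing the total work to nearly $mn$. Our method does not construct a monotone Markov chain for $m\times n$ tables, so it does not answer that question from [S].

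## References

[S] The source paper: a thesis, in Japanese, on perfect sampling of two-rowed contingency tables and of the discretized Dirichlet distribution.

[1] N. Anari, R. Gao and A. Rubinstein, Parallel sampling via counting, arXiv:2408.09442.

[2] N. Anari, Y. Huang, T. Liu, T.-D. Vuong, B. Xu and K. Yu, Parallel discrete sampling via continuous walks, STOC 2023.

[3] A. Arman, P. Gao and N. Wormald, Linear-time uniform generation of random sparse contingency tables with specified marginals, arXiv:2104.09413.

[4] A. Barvinok, What does a random contingency table look like?, arXiv:0806.3910.

[5] S. G. Bobkov, A. Marsiglietti and J. Melbourne, Concentration functions and entropy bounds for discrete log-concave distributions, *Combin. Probab. Comput.* 31 (2022).

[6] P. Brändén and J. Huh, Lorentzian polynomials, *Ann. of Math.* 192 (2020).

[7] P. Brändén, J. Leake and I. Pak, Lower bounds for contingency tables via Lorentzian polynomials, arXiv:2008.05907.

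[8] Y. Chen, P. Diaconis, S. Holmes and J. S. Liu, Sequential Monte Carlo methods for statistical analysis of tables, *J. Amer. Statist. Assoc.* 100 (2005).

[9] M. Dyer, Approximate counting by dynamic programming, STOC 2003.

[10] M. Dyer and C. Greenhill, Polynomial-time counting and sampling of two-rowed contingency tables, *Theoret. Comput. Sci.* 246 (2000).

[11] M. Dyer, R. Kannan and J. Mount, Sampling contingency tables, *Random Structures Algorithms* 10 (1997).

[12] B. Efron, Increasing properties of Pólya frequency functions, *Ann. Math. Statist.* 36 (1965).

[13] M. Huber, Exact sampling from perfect matchings of dense regular bipartite graphs, *Algorithmica* 44 (2006).

[14] K. Joag-Dev and F. Proschan, Negative association of random variables with applications, *Ann. Statist.* 11 (1983).

[15] S. Kijima and T. Matsui, Polynomial time perfect sampling algorithm for two-rowed contingency tables, METR 2003-15; *Random Structures Algorithms* 29 (2006).

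[16] H. Liu and Y. Yin, Parallelize single-site dynamics up to Dobrushin criterion, arXiv:2111.04044.

[17] OpenAI, Exact uniform sampling of contingency tables with arbitrary margins, preprint, September 2026, github.com/openai/math.

[18] D. Tarlow, K. Swersky, R. Zemel, R. Adams and B. Frey, Fast exact inference for recursive cardinality models, UAI 2012.
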